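# Worst-Case Rank of Sparse Semidefinite Relaxations Is at Least the Square Root of Treewidth, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A semidefinite program (SDP) that attains its optimum and has a sparsity graph of treewidth $t$ has a solution of rank at most $t+1$. This paper proves a converse with the optimal exponent. For every graph of treewidth $t$, there is a Max-Cut-type SDP on that graph, with real weights of either sign, all of whose solutions have rank at least $\sqrt t/\operatorname{polylog}t$. The exponent $1/2$ cannot be increased, even if arbitrary constraints with the same sparsity are allowed. The Chuzhoy–Tan grid theorem gives the exponent $1/9$. The bound follows from an embedding theorem: every quadratically-constrained quadratic program in $\sqrt t/\operatorname{polylog}t$ variables can be rewritten on the given graph without changing the costs or ranks of the feasible points of its relaxation. As a further consequence, no sparsification that is independent of the problem data and exactly preserves the relaxation can reduce the treewidth below this order, whatever finite number of variables it adds.**

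## I. Introduction

Large semidefinite relaxations are often usable because they are sparse. Sparsity reduces the cost of solving them, and it guarantees a low-rank solution, which is a good starting point for rounding. Consider the quadratically-constrained quadratic program (QCQP)

$$\min_{\mathbf u\in\mathbb R^n}\ \mathbf u^T\mathbf M_0\mathbf u\quad\text{s.t.}\quad \mathbf u^T\mathbf M_i\mathbf u\le y_i,\quad i=1,\dots,r, \tag{1}$$

and its SDP relaxation

$$\min_{\mathbf W\succeq0}\ \operatorname{trace}\{\mathbf M_0\mathbf W\}\quad\text{s.t.}\quad \operatorname{trace}\{\mathbf M_i\mathbf W\}\le y_i,\quad i=1,\dots,r. \tag{2}$$

Suppose that the nonzero off-diagonal entries of $\mathbf M_0,\dots,\mathbf M_r$ lie on the edges of a graph $\mathcal G$. The best rank guarantee that follows from $\mathcal G$ alone is the *Gram dimension* $\operatorname{gd}(\mathcal G)$ [3]. It is the least $g$ such that every problem (2) on $\mathcal G$ that attains its optimum has a solution of rank at most $g$. It is known that

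$$\operatorname{gd}(\mathcal G)\le \operatorname{tw}(\mathcal G)+1, \tag{3}$$

where $\operatorname{tw}$ denotes treewidth [2], [3].

Madani, Fazelnia and Lavaei [1] build on (3). They reformulate a polynomial optimization until its graph has small treewidth, and so obtain a relaxation with a solution of rank at most 2. They also observe that the reformulation weakens the lower bound. Two questions follow. Is reducing treewidth necessary, or could a finer analysis guarantee a much smaller rank on some graphs of large treewidth? And could a better sparsification avoid the loss?

This paper answers the first question up to logarithmic factors and gives a limit for the second. We prove that there is an absolute constant $c$ for which the following statements hold for **every** graph $\mathcal G$ of treewidth $t\ge2$ and every positive integer

$$h\le \frac{\sqrt t}{c\log^c t}. \tag{4}$$

i) Every QCQP in $h$ variables has an equivalent formulation on $\mathcal G$. The feasible sets of the two relaxations are in a bijection that preserves cost and rank.

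ii) Some SDP on $\mathcal G$, whose only linear constraints are $W_{ii}=1$, attains its optimum and has no solution of rank less than $h$.

iii) Every lossless, data-independent sparsification of $\mathcal G$ (Definition 5) has treewidth at least $h-1$.

Cubic expanders satisfy $\operatorname{gd}(\mathcal G)=O(\sqrt t)$ and complete graphs satisfy $\operatorname{gd}(\mathcal G)=t+1$. Hence both exponents in

$$t^{1/2-o(1)}\le\operatorname{gd}(\mathcal G)\le t+1$$

are optimal.

### A. Related Work

Barvinok [4] and Pataki [5] bound the rank in terms of the number of constraints. Laurent and Varvitsiotis [3] introduced the Gram dimension, proved that it is minor monotone, and characterized the graphs on which it is at most 4. The analogous parameter for unit-diagonal problems is studied in [6].

The closest earlier result is due to Colin de Verdière [7]. His parameter $\nu(\mathcal G)$, which is at most $\operatorname{gd}(\mathcal G)$ [3], grows linearly with the side of a triangular grid. Every grid-minor theorem therefore gives a converse to (3). The first polynomial grid theorem is due to Chekuri and Chuzhoy [8], and the improvement by Chuzhoy and Tan [9] gives $\operatorname{gd}(\mathcal G)\ge t^{1/9}/\operatorname{polylog}t$. This is the best general bound of which we are aware. Reaching the exponent $1/2$ in this way requires the near-quadratic grid theorem suggested in [10], which we neither prove nor use. Grid minors also underlie the computational hardness results for sparse QCQP in [11].

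Our proof constructs a linear circuit in place of a grid. It has three steps:

- **Circuit Simulation:** Sparse quadratic constraints can force the variables to follow an acyclic linear circuit with $k$ inputs, except at $O(k^2)$ gates. The constraints are imposed successively, as in facial reduction [13]. The coefficients are generic, as in network coding [14].
- **Network Construction:** Treewidth $k^2\operatorname{polylog}k$ yields a circuit that tolerates this many failures. We play a cut-matching game [15] along a path-of-sets system, an idea from [12], using the entropy potential of [16] and region growing [17]. The additional requirement here is that the circuit be acyclic.
- **Rank Lower Bounds:** The resulting linear relations are collected into one sparse positive semidefinite matrix, by a transversality argument in the manner of [7]. Statements (i)–(iii) follow from this matrix.

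The main new ingredients are Theorem 1 and Lemma 3.

### B. Notations

$\mathbb S^n$ and $\mathbb S^n_+$ denote the real symmetric and positive semidefinite $n\times n$ matrices. A symmetric matrix is *$\mathcal G$-sparse* if its nonzero off-diagonal entries lie on edges of $\mathcal G$. The space of the corresponding quadratic forms is

$$\mathcal L(\mathcal G)=\operatorname{span}\big(\{u_i^2: i\in\mathcal V_{\mathcal G}\}\cup\{u_iu_j:(i,j)\in\mathcal E_{\mathcal G}\}\big).$$

A subspace $K\subseteq\mathbb R^n$ is *full* if the restrictions of $u_1^2,\dots,u_n^2$ span all quadratic forms on $K$. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

## II. Circuit Simulation

This section reduces the rank bound to a question about directed paths. The object to be constructed is the following.

**Definition 1.** *A **certificate of order $h$** for $\mathcal G$ is a $\mathcal G$-sparse matrix $\mathbf M\succeq0$ whose kernel is full and has dimension $h$.*

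### A. Enforceable Subspaces

**Definition 2.** *A subspace $U$ is **enforceable** on $\mathcal G$ if there is a chain $\mathbb R^n=U_0\supset\dots\supset U_s=U$ in which each $U_j$ is the kernel of a linear form $\lambda_j$ on $U_{j-1}$, and $\lambda_j^2$ agrees on $U_{j-1}$ with a member of $\mathcal L(\mathcal G)$.*

The relation $u_i=0$ can always be enforced, and so can $u_i=u_j$ for an edge $(i,j)$. These relations correspond to vertex deletion and edge contraction. They can make further relations available.

**Example 1.** *Let vertices 3 and 4 each be adjacent to vertices 1 and 2, with no other edges, and let $\gamma\ne0$. The form $(u_4-u_1-\gamma u_2)^2$ is not in $\mathcal L(\mathcal G)$ because it contains $u_1u_2$. After $u_3=u_1$ is enforced, this product equals the edge product $u_3u_2$. Hence $u_4=u_1+\gamma u_2$ can be enforced next. The resulting two-dimensional subspace is full.*

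**Lemma 1.** *If a full subspace of dimension $h$ is enforceable on $\mathcal G$, then $\mathcal G$ has a certificate of order $h$.*

*Proof.* Call a subspace $U$ *good* if some $q\in\mathcal L(\mathcal G)$ restricts to a positive semidefinite form on $U$ with a full kernel of dimension $h$. The last subspace of the chain is good, with $q=0$. It suffices to show that $U_{j-1}$ is good whenever $U_j$ is.

Let $q$ witness that $U_j$ is good, with kernel $K$. Choose $e\in\mathcal L(\mathcal G)$ equal to $\lambda_j^2$ on $U_{j-1}$, and choose $\boldsymbol\xi\in U_{j-1}$ with $\lambda_j(\boldsymbol\xi)=1$. For $\theta\in\mathbb R^n$, put $q_\theta=q+\sum_i\theta_iu_i^2$. For $\tau>0$, $\mathbf u\in U_j$ and $s\in\mathbb R$,

$$(q_\theta+e/\tau)(\mathbf u+s\boldsymbol\xi)=q_\theta(\mathbf u)+2s\,b_\theta(\mathbf u)+s^2(a_\theta+1/\tau), \tag{5}$$

where the number $a_\theta$ and the linear form $b_\theta$ depend affinely on $\theta$. For small $(\theta,\tau)$, the minimum over $s$ is attained at $s=-\tau b_\theta(\mathbf u)/(1+\tau a_\theta)$ and equals

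$$\rho_{\theta,\tau}(\mathbf u)=q_\theta(\mathbf u)-\frac{\tau\, b_\theta(\mathbf u)^2}{1+\tau a_\theta}.$$

This expression is smooth in a neighborhood of $(\theta,\tau)=(0,0)$.

Write $U_j=K\oplus K'$. The form $\rho_{0,0}$ is positive definite on $K'$, and its other blocks vanish. Let $S(\theta,\tau)$ be the Schur complement of the $K'$ block of $\rho_{\theta,\tau}$. It is a quadratic form on $K$, with $S(0,0)=0$. Its derivative in $\theta$ at the origin is $\theta\mapsto\sum_i\theta_iu_i^2|_K$, which is surjective because $K$ is full. The implicit function theorem gives $\theta(\tau)\to0$ such that $S(\theta(\tau),\tau)=0$.

For small $\tau>0$, the form (5) with $\theta=\theta(\tau)$ is therefore positive semidefinite on $U_{j-1}$. Its kernel has dimension $h$ and converges to $K$ as $\tau\to0$. Since fullness is an open condition, $U_{j-1}$ is good. □

### B. Robust Networks

**Definition 3.** *A **network** is a finite acyclic directed graph $\mathcal D$ with in-degrees at most 2. Parallel arcs are allowed. Its vertices of in-degree zero are called sources. A network with $k$ sources is **$h$-robust** if, for every set $F$ of at most $k^2$ non-source vertices, there are $h$ sources any two of which have a common descendant in $\mathcal D-F$.*

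In Example 1, one vertex was used to make a product available, and another then computed a sum. With $k$ inputs, the first event can occur fewer than $k^2/2$ times, however large the graph is. The next theorem exploits this.

**Theorem 1.** *If the underlying simple graph of an $h$-robust network is a minor of $\mathcal G$, then $\mathcal G$ has a certificate of order $h$.*

*Proof.* Let $\mathcal D$ be the network. First enforce that $\mathbf u$ is constant on each branch set of the minor and zero elsewhere. This leaves one coordinate $u_v$ for each vertex $v$ of $\mathcal D$. All squares $u_v^2$, and all products $u_xu_v$ along arcs, are restrictions of members of $\mathcal L(\mathcal G)$.

Denote the sources by $1,\dots,k$ and their coordinates by $z_1,\dots,z_k$. List the other vertices after the sources, in a topological order $v_1,\dots,v_N$. Let $v'$ and $v''$ denote the in-neighbors of a non-source $v$, with $v'=v''$ if there is only one. Fix real numbers $\gamma_1,\dots,\gamma_N$ that are algebraically independent over $\mathbb Q$.

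*Step 1: The relations.* We assign to each vertex $v$ a linear form $f_v$ in $\mathbf z=(z_1,\dots,z_k)$, starting with $f_a=z_a$ at the sources. Let $L_j$ be the span of the squares $f_x^2$ and the arc products $f_xf_y$ in the subgraph induced by the sources and $v_1,\dots,v_j$. For $v=v_j$, there are two cases:

- If $f_{v'}f_{v''}\in L_{j-1}$, call $v$ *mixing* and set $f_v=f_{v'}+\gamma_jf_{v''}$.
- Otherwise, call $v$ *measuring* and set $f_v=f_{v'}$.

The relations $u_v=f_v(\mathbf z)$ can be enforced in this order. At a measuring vertex, use $(u_v-u_{v'})^2$. At a mixing vertex, use $(u_v-u_{v'}-\gamma_ju_{v''})^2$. The only term of this form that might not be a square or an arc product is a multiple of $u_{v'}u_{v''}$. Since $f_{v'}f_{v''}\in L_{j-1}$, that term is a combination of squares and arc products on the subspace already enforced.

At a measuring vertex $v=v_j$, the arc product $f_vf_{v''}$ belongs to $L_j\setminus L_{j-1}$. Since $\dim L_0=k$ and $\dim L_N\le k(k+1)/2$, there are at most $\binom k2$ measuring vertices.

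*Step 2: The exceptional vertices.* Let $\Sigma$ be the span of all the squares $f_v^2$. A real vector space is not a finite union of proper subspaces. Hence there is a linear functional $\Lambda$ on quadratic forms in $\mathbf z$ such that

$$\Lambda|_\Sigma=0,\qquad \Lambda(z_az_b)\neq0\ \text{ whenever }z_az_b\notin\Sigma. \tag{6}$$

Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by the $\binom k2$ numbers $\Lambda(z_az_b)$, $a<b$. Put $\mathbb F_j=\mathbb F_0(\gamma_1,\dots,\gamma_j)$, and call $v_j$ *dependent* if $\gamma_j$ is algebraic over $\mathbb F_{j-1}$. If $d$ vertices are dependent, then

$$N\le\operatorname{trdeg}(\mathbb F_N/\mathbb Q)\le\binom k2+N-d,$$

so $d\le\binom k2$. Let $F$ consist of the measuring vertices and the dependent vertices. Then $|F|\le k^2$.

*Step 3: Propagation to the sources.* Put $B(x,y)=\Lambda(f_xf_y)$. Then $B(x,x)=0$ for every $x$, and $B(x,y)\in\mathbb F_{j-1}$ whenever $x$ and $y$ both precede $v_j$.

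Suppose that distinct sources $a$ and $b$ have directed paths to a common vertex in $\mathcal D-F$. Place markers $x$ and $y$ at that vertex. We move them backward along their respective paths while maintaining $B(x,y)=0$.

If $x=y$, this vertex is a mixing vertex $v_j$, and

$$0=B(x,x)=2\gamma_jB(x',x'').$$

Thus $B$ vanishes on all pairs of in-neighbors of $x$, and both markers may move back one step.

If $x\ne y$ and they are not both sources, assume by symmetry that $x=v_j$ is the later one. It is a mixing vertex, so

$$0=B(x,y)=B(x',y)+\gamma_jB(x'',y).$$

Both $B(x',y)$ and $B(x'',y)$ lie in $\mathbb F_{j-1}$, over which $\gamma_j$ is transcendental. Both therefore vanish, and $x$ may move back one step.

The process ends with $B(a,b)=0$. By (6), $z_az_b\in\Sigma$.

By robustness, there is now a set $J$ of $h$ sources such that $z_az_b\in\Sigma$ for all $a,b\in J$. Enforce $z_a=0$ for every source outside $J$. The resulting subspace has the coordinates $(z_a)_{a\in J}$ and is full. Lemma 1 completes the proof. □

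## III. Network Construction

This section finds a robust network in every graph of sufficiently large treewidth. Definition 3 does not require the directed paths to be disjoint, so they may cross even in a planar graph. The difficulty is to make them all respect one acyclic orientation.

### A. Preliminaries on Graph Theory

**Definition 4.** *A **strong path-of-sets system** of width $w$ and length $\ell$ consists of disjoint connected subgraphs $H_1,\dots,H_\ell$, and disjoint $w$-element sets $A_i,B_i$ of vertices in each $H_i$, with the following properties:*

1) *If $X,Y$ have equal size and are both contained in $A_i$, are both contained in $B_i$, or satisfy $X\subseteq A_i$ and $Y\subseteq B_i$, then $H_i$ has $|X|$ vertex-disjoint paths from $X$ to $Y$.*

2) *For each $i<\ell$, there are $w$ connecting paths from $B_i$ to $A_{i+1}$. All connecting paths are mutually vertex-disjoint, and their interiors avoid $H_1,\dots,H_\ell$.*

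We use the following two theorems of Chekuri and Chuzhoy.

**Lemma 2.** *There is an absolute constant $c_0$ such that the following hold for every graph of treewidth $t\ge2$:*

a) *It has a minor with maximum degree at most 3 and treewidth at least $t/(c_0\log^{c_0}t)$* [12].

b) *It contains a strong path-of-sets system of width $w$ and length $\ell$ whenever $w,\ell\ge3$ and $t\ge c_0w\ell^{c_0}\log^{c_0}t$* [8].

Consider such a system in a graph of maximum degree at most 3. Delete everything outside it and shorten each connecting path to a single *connecting edge*. We call the resulting minor a *chain*. Its maximum degree is still at most 3.

### B. Acyclic Switching

The next lemma turns one subgraph of a chain into an acyclic arrangement of two-way switches. Its proof uses a minimal choice of linkage. A different ordering argument based on minimality appears in [9].

**Lemma 3.** *Consider a chain and an index $1<i<\ell$. Number $m$ of the connecting edges entering $H_i$ by $[m]$, and let $I\subseteq[m]$. There are $m$ connecting edges leaving $H_i$, also numbered by $[m]$, an acyclically oriented minor $\mathcal N$ of $H_i$ (with parallel arcs allowed), and a permutation $\pi$ of $[m]$ such that:*

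a) *Counting the selected connecting edges as arcs, each vertex of $\mathcal N$ has its in-degree and out-degree both equal to 1 or both equal to 2.*

b) *For each $\sigma\in\{\mathrm{id},\pi\}$, there are $m$ arc-disjoint directed paths through $\mathcal N$, the $j$-th going from entering edge $j$ to leaving edge $\sigma(j)$.*

c) *$|\pi(I)\setminus I|\ge\frac12\min\{|I|,m-|I|\}$.*

*Proof.* Let $X=\{x_1,\dots,x_m\}\subseteq A_i$ be the heads of the entering edges, and fix an $m$-element set $Y\subseteq B_i$. Put $s=\min\{|I|,m-|I|\}$. Let $Q$ be the union of $s$ vertex-disjoint paths in $H_i$ from $\{x_j:j\in I\}$ to $\{x_j:j\notin I\}$.

A *unit flow* is an orientation of some edges of $H_i$ for which out-degree minus in-degree equals $1$ on $X$, $-1$ on $Y$, and $0$ elsewhere. One exists by Definition 4. Choose a unit flow with the fewest edges outside $Q$, and discard directed cycles from it. It then consists of $m$ edge-disjoint paths from $X$ to $Y$, which we call *wires*.

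In $H_i$, all degrees are at most 3, and the degrees on $X\cup Y$ are at most 2. Thus the wires are vertex-disjoint, and each wire vertex meets at most one non-wire edge of $H_i$. Give the number $j$ to the wire starting at $x_j$ and to the connecting edge leaving its last vertex.

The edges of $Q$ that are not wire edges form vertex-disjoint paths, which we call *rungs*. The interior vertices of a rung lie on no wire, by the preceding degree bound. Each end of a rung lies on a wire, since it either belongs to $X$ or meets a wire edge of $Q$. Obtain $\mathcal N$ from the union of the wires and rungs by contracting every rung. This gives (a), and the wires give (b) for the identity.

*Acyclicity.* Suppose that $\mathcal N$ has a directed cycle, possibly a loop. Reinserting rungs where necessary gives a cycle $C$ of $H_i$ made of rungs and of wire edges traversed forward. Push one unit of flow around $C$ in the opposite direction. The result is a unit flow that gains the rung edges of $C$ and loses its wire edges.

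The gained edges all belong to $Q$. Since $Q$ is a forest, some edge of $C$ is outside $Q$, and this edge is lost. This contradicts the choice of the flow.

*The permutation.* We bound from below the cuts separating the entering edges numbered in $I$ from the leaving edges numbered outside $I$. For a set $R$ of vertices of $\mathcal N$, define:

- $\alpha$ as the number of wires in $I$ that start outside $R$;
- $\beta$ and $\beta'$ as the numbers of wires outside $I$ that end in $R$ and that start in $R$, respectively;
- $e^+$ and $e^-$ as the numbers of wire arcs of $\mathcal N$ that leave and enter $R$, respectively.

The capacity of the cut with source side $R$ is $\alpha+e^++\beta$. Each wire satisfies

$$\#\text{entries into }R+\mathbf 1[\text{start}\in R]=\#\text{exits from }R+\mathbf 1[\text{end}\in R].$$

For a wire in $I$, the number of entries is therefore at most the number of exits plus $\mathbf 1[\text{start}\notin R]$. Summing this inequality over $I$, and the identity over the other wires, gives

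$$e^-+\beta'\le e^++\alpha+\beta. \tag{7}$$

The $s$ paths of $Q$ become edge-disjoint undirected walks in $\mathcal N$. Each starts outside $R$, ends in $R$, or uses an arc between $R$ and its complement. Hence, by (7),

$$s\le\alpha+\beta'+e^++e^-\le2(\alpha+e^++\beta).$$

By Menger's theorem, at least $s/2$ arc-disjoint directed paths join entering edges in $I$ to leaving edges outside $I$. After their removal, in-degree still equals out-degree at each vertex of $\mathcal N$. The remaining entering edges can thus be joined to the remaining leaving edges by arc-disjoint paths. Together, these $m$ paths define a permutation $\pi$ satisfying (b) and (c). □

### C. Mixing the Sources

**Theorem 2.** *There is an absolute constant $c_1$ such that, for every even $k\ge2$, each chain of width $32k^2$ and length at least $c_1\log^3k$ has a $(k/2)$-robust network with $k$ sources as a minor.*

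*Proof.* Put $q=16k$ and $m=kq=16k^2$.

*Step 1: The sources.* Root a spanning tree of $H_1$ at a leaf, so that each vertex has at most two children. Repeatedly cut off a minimal rooted subtree containing at least $q$ vertices of $B_1$. Each such subtree contains at most $2q-1$ of them. Since $|B_1|=2kq$, this produces $k$ disjoint subtrees. Contract each one to a source and keep $q$ of its connecting edges. Number the $m$ retained edges by $[m]$.

*Step 2: The rounds.* Apply Lemma 3 successively to $H_2,H_3,\dots$, with sets $I$ specified below. In each round, an independent fair coin selects one of the two path families in Lemma 3(b). Every sequence of coin outcomes gives $m$ arc-disjoint paths, with $q$ starting at each source.

Let $\mu_j(a)$ be the probability that the path through the current leaving edge $j$ starts at source $a$. The average of $\mu_1,\dots,\mu_m$ is the uniform distribution $\bar\mu$ on $[k]$. A round with permutation $\pi$ replaces $\mu_{\pi(j)}$ by $(\mu_j+\mu_{\pi(j)})/2$. We stop when

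$$\sum_{j=1}^m\|\mu_j-\bar\mu\|_1\le m/8. \tag{8}$$

Suppose that (8) fails, and set

$$\epsilon=\frac1{40},\qquad\eta=\frac\epsilon8,\qquad\delta=\frac{\epsilon}{2+2\ln m/\ln(1+\eta)}.$$

Partition $[m]$ into groups as follows. Choose an unassigned index $i$, and let $C_s$ be the set of unassigned indices $j$ with $\|\mu_j-\mu_i\|_1\le s\delta$. Take the least integer $s\ge0$ such that $|C_{s+1}|\le(1+\eta)|C_s|$. Declare $C_{s+1}$ a group with *core* $C_s$, and repeat.

Since $(1+\eta)^s\le m$, every group has $\ell_1$-diameter at most $2(s+1)\delta\le\epsilon$. At most $\eta m$ indices lie outside the cores. Indices in different cores are at distance greater than $\delta$.

If some group had at least $(1-\epsilon)m$ members, then

$$\sum_j\|\mu_j-\bar\mu\|_1\le\frac1m\sum_{i,j}\|\mu_i-\mu_j\|_1\le(\epsilon+4\epsilon)m=m/8,$$

contrary to assumption. Hence some union $I$ of groups satisfies $\epsilon m\le|I|\le(1-\epsilon)m$. Indeed, take one group of size at least $\epsilon m$ if there is one, and otherwise add groups until this size is reached.

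Use this set $I$ in Lemma 3. At least $\epsilon m/2$ indices $j\in I$ have $\pi(j)\notin I$. For at least $\epsilon m/2-2\eta m=\epsilon m/4$ of them, both $j$ and $\pi(j)$ lie in cores, so that $\|\mu_j-\mu_{\pi(j)}\|_1>\delta$.

Let $\operatorname{Ent}$ denote Shannon entropy with natural logarithms. Pinsker's inequality gives

$$\operatorname{Ent}\Big(\frac{\mu+\mu'}2\Big)-\frac{\operatorname{Ent}(\mu)+\operatorname{Ent}(\mu')}2\ge\frac18\|\mu-\mu'\|_1^2.$$

The round therefore increases $\sum_j\operatorname{Ent}(\mu_j)$ by at least $\epsilon m\delta^2/32$. This sum lies between $0$ and $m\ln k$, so (8) holds after at most

$$\frac{32\ln k}{\epsilon\delta^2}=O(\log^3k)$$

rounds. Choose $c_1$ so that the chain has two more subgraphs than this.

Let $\mathcal D$ consist of the sources, the minors $\mathcal N$, the selected connecting edges, and the heads of the last $m$ connecting edges. These heads are called *sinks*. By Lemma 3, $\mathcal D$ is a network with exactly $k$ sources.

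*Step 3: Robustness.* Let $F$ be a set of at most $k^2$ non-source vertices. Call a pair $(a,j)$ *blocked* if $\mathcal D-F$ has no path from source $a$ to sink $j$. For each sequence of coin outcomes, at most $2|F|$ of the $m$ paths meet $F$, because in-degrees are at most 2. The sum of $\mu_j(a)$ over the blocked pairs is thus at most $2k^2=m/8$. Together with (8), this gives

$$\frac{\#\text{blocked pairs}}k\le\frac m8+\frac m8=\frac m4.$$

Consequently, at most $k/2$ sources are blocked from $m/2$ or more sinks. Each of the other sources reaches more than half of the sinks, so any two of them reach a common sink. □

## IV. Rank Lower Bounds

The preceding two sections combine into the main result.

**Theorem 3.** *There is an absolute constant $c$ such that every graph $\mathcal G$ of treewidth $t\ge2$ has a certificate of order $h$ for every positive integer $h\le\sqrt t/(c\log^ct)$.*

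*Proof.* Put $k=2h$. Theorem 2 requires a chain of width $128h^2$ and length $O(\log^3t)$. If $c$ is sufficiently large, Lemma 2(a) followed by Lemma 2(b) provides such a chain as a minor of $\mathcal G$. Thus $\mathcal G$ has an $h$-robust network as a minor, and Theorem 1 applies. □

For the rest of the paper, let $\mathcal G$ and $h$ be as in Theorem 3, and let $\mathbf M$ be the certificate. Let the columns of $\mathbf P\in\mathbb R^{n\times h}$ form a basis of $\ker\mathbf M$, and denote its rows by $\mathbf p_i^T$. Fullness means that

$$\operatorname{span}\{\mathbf p_i\mathbf p_i^T:i\in[n]\}=\mathbb S^h. \tag{9}$$

Since $\mathbf M\succeq0$, we also have

$$\{\mathbf W\succeq0:\operatorname{trace}\{\mathbf{MW}\}\le0\}=\{\mathbf{PZP}^T:\mathbf Z\in\mathbb S^h_+\}. \tag{10}$$

### A. Embedding of Dense Problems

**Corollary 1.** *Consider any QCQP of the form (1) in $h$ variables, with matrices $\mathbf N_0,\dots,\mathbf N_r\in\mathbb S^h$. There are diagonal matrices $\mathbf D_0,\dots,\mathbf D_r$ such that it is equivalent, through $\mathbf u=\mathbf{Pz}$, to the $\mathcal G$-sparse problem*

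$$\min_{\mathbf u}\ \mathbf u^T\mathbf D_0\mathbf u\quad\text{s.t.}\quad\mathbf u^T\mathbf M\mathbf u\le0,\quad\mathbf u^T\mathbf D_i\mathbf u\le y_i,\quad i=1,\dots,r.$$

*The map $\mathbf Z\mapsto\mathbf{PZP}^T$ is a bijection between the feasible sets of the two SDP relaxations, and it preserves cost and rank.*

*Proof.* By (9), there are diagonal matrices with $\mathbf P^T\mathbf D_i\mathbf P=\mathbf N_i$. The statement follows from (10) and the fact that $\mathbf P$ has full column rank. □

### B. Solution Rank

**Corollary 2.** *There is a $\mathcal G$-sparse matrix $\mathbf C$ such that every solution of*

$$\min_{\mathbf W\succeq0}\ \operatorname{trace}\{\mathbf{CW}\}\quad\text{s.t.}\quad W_{ii}=1,\quad i=1,\dots,n, \tag{11}$$

*has rank at least $h$. In particular, $\operatorname{gd}(\mathcal G)\ge h$.*

*Proof.* Let $\mathbf D=\operatorname{diag}(\|\mathbf p_1\|,\dots,\|\mathbf p_n\|)$ and $\mathbf C=\mathbf{DMD}$. Take the unit vectors $\mathbf p_i/\|\mathbf p_i\|$, choosing an arbitrary unit vector where $\mathbf p_i=0$. Their Gram matrix is feasible and has cost zero, which is optimal since $\mathbf C\succeq0$.

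By (10), every solution $\mathbf W$ satisfies $\mathbf{DWD}=\mathbf{PZP}^T$ for some $\mathbf Z$. Comparing diagonals gives $\mathbf p_i^T(\mathbf Z-\mathbf I)\mathbf p_i=0$ for all $i$, so $\mathbf Z=\mathbf I$ by (9). Hence $\operatorname{rank}\{\mathbf W\}\ge\operatorname{rank}\{\mathbf{PP}^T\}=h$. □

The exponent $1/2$ is optimal. Cubic expanders on $n$ vertices have treewidth $t=\Theta(n)$ [18]. The data of a problem (2) on such a graph involve only $5n/2$ entries of $\mathbf W$. A feasible system of $e$ linear equations on $\mathbb S^n_+$ has a solution whose rank $g$ satisfies $g(g+1)/2\le e$ [4], [5]. Fixing those entries at their optimal values therefore gives $\operatorname{gd}(\mathcal G)\le\sqrt{5n}=O(\sqrt t)$.

The lower bound also holds for Colin de Verdière's parameter. By (9), a symmetric matrix $\mathbf X$ with $\mathbf{MX}=0$ and zero diagonal must vanish. Thus $\mathbf M$ has the strong Arnold property for its own sparsity graph. Since $\nu$ is minor monotone [7], it follows that $\nu(\mathcal G)\ge h$.

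### C. Limits of Graph Sparsification

Let $\mathcal K(\mathcal G)$ be the projection of $\mathbb S^n_+$ onto the diagonal entries and the edge entries of $\mathcal G$. Every problem (2) on $\mathcal G$ is a linear optimization over this cone with additional linear constraints.

The vertex duplication and edge elimination procedures of [1] add variables and linking constraints, and then rewrite the original monomials in the new variables. In the relaxation, this replaces $\mathcal K(\mathcal G)$ by a possibly larger set. The following definition describes the case in which nothing is lost.

**Definition 5.** *A **lossless, data-independent sparsification** of $\mathcal G$ consists of a finite graph $\mathcal G'$, a fixed finite system of $\mathcal G'$-sparse constraints of the form (2), and an affine map that sends the SDP feasible set of this system onto $\mathcal K(\mathcal G)$. The map may depend only on the diagonal entries and the edge entries of $\mathcal G'$.*

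**Corollary 3.** *Every lossless, data-independent sparsification of $\mathcal G$ satisfies $\operatorname{tw}(\mathcal G')\ge h-1$.*

*Proof.* Take a minimum-width tree decomposition of $\mathcal G'$. By the chordal completion theorem [19], a partial matrix specified on its bags has a positive semidefinite completion exactly when each bag submatrix is positive semidefinite. Hence $\mathcal K(\mathcal G)$ is an affine image of a set defined by finitely many linear matrix inequalities of order at most $\operatorname{tw}(\mathcal G')+1$.

Add the linear equation $\operatorname{trace}\{\mathbf{MW}\}=0$. By (9) and (10), the resulting section of $\mathcal K(\mathcal G)$ is linearly isomorphic to $\mathbb S^h_+$. Averkov [20], extending Fawzi [21], proved that $\mathbb S^h_+$ is not an affine image of a set defined by finitely many linear matrix inequalities of order less than $h$. Therefore $\operatorname{tw}(\mathcal G')+1\ge h$. □

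### D. Final Remarks and Future Work

These bounds concern the worst data on a given graph. A particular instance may have a solution of much smaller rank because of the signs or sizes of its coefficients. Likewise, Corollary 3 does not restrict reformulations that depend on the numerical data or that accept some loss.

The logarithmic factor in (4) is large, and most of it comes from Lemma 2. The results are therefore asymptotic. It remains open whether $\operatorname{gd}(\mathcal G)=\Omega(\sqrt{\operatorname{tw}(\mathcal G)})$ holds with no logarithmic loss. We also do not know whether the exponent $1/2$ is optimal in Corollary 3.

## V. Conclusions

Every graph of treewidth $t$ can host every QCQP in $\sqrt t/\operatorname{polylog}t$ variables, together with an exact copy of its SDP relaxation. The rank guaranteed by a sparsity graph therefore lies between $t^{1/2-o(1)}$ and $t+1$, and both exponents are attained. Up to logarithmic factors, no argument based only on the graph can improve the treewidth bound by more than a square root. The same limit applies to lossless, data-independent sparsification.
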